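# Multi–Item Lot–Sizing with Setup Times: Algorithms, Relaxations, and Hardness with log log T Times the Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a constant factor and under a standard complexity assumption, how much extra capacity is needed to approximate the multi–item capacitated lot–sizing problem with setup times. For feasible instances with $T$ periods and arbitrary nonnegative data, and for each fixed $\varepsilon>0$, a randomized polynomial algorithm finds a plan that costs at most $1+\varepsilon$ times the optimum and uses $O(\log\log T)$ times the capacity of each period. Unless $\mathcal{NP}$ has randomized quasi–polynomial algorithms, no polynomial algorithm achieves a smaller order, even if it may pay $2^T$ times the optimum. The same lower bound holds unconditionally for rounding the relaxation that contains every valid inequality of every single–period submodel. Both lower bounds hold with constant capacity, constant setup times, and identical demands for all items. They use time–varying production costs and exponentially large numbers.

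**Keywords:** Mixed integer programming, production planning, capacitated lot–sizing, setup times, approximation algorithms, resource augmentation

## 1 Introduction

Miller, Nemhauser, and Savelsbergh [2000a, 2000b, 2001] developed a polyhedral approach to the multi–item capacitated lot–sizing problem with setup times (MCL). With items $i=1,\dots,P$ and periods $u=1,\dots,T$, this problem is

$$\min\ \sum_{i,u}\left(p^i_ux^i_u+q^i_uy^i_u+h^i_us^i_u\right) \tag{1}$$

subject to

$$s^i_{u-1}+x^i_u=d^i_u+s^i_u,\quad s^i_0=s^i_T=0\qquad\text{for all } i,u, \tag{2}$$

$$\sum_i\left(x^i_u+t^i_uy^i_u\right)\le c_u\qquad\text{for all } u, \tag{3}$$

$$x^i_u\le(c_u-t^i_u)y^i_u\qquad\text{for all } i,u, \tag{4}$$

$$x^i_u,s^i_u\ge0,\quad y^i_u\in\{0,1\}\qquad\text{for all } i,u. \tag{5}$$

The variables $x,y,s$ represent production, setups, and inventory. Demands $d$, setup times $t$, capacities $c$, and costs $p,q,h$ are nonnegative rationals.

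Their approach derives cutting planes from a single–period relaxation called PI. For the case PIC, in which all items have the same demand and setup time, they showed under conditions on the costs that $(l,S)$, cover, and reverse cover inequalities solve the single–period problem by linear programming (LP). We ask what such relaxations, or any efficient method, can guarantee for MCL itself.

Deciding whether MCL is feasible is $\mathcal{NP}$–complete (Maes, McClain, and Van Wassenhove [1991]), so a general guarantee has to allow extra capacity. We therefore let a plan use $\beta c_u$ in each period $u$, and compare its cost with the optimal value OPT for the original capacities. We prove three results.

- For fixed $\varepsilon>0$, a randomized polynomial algorithm attains cost $(1+\varepsilon)\mathrm{OPT}$ with $\beta=O(\log\log T)$ on every feasible instance (Theorem 17).
- For some constant $\delta>0$, no randomized polynomial algorithm attains cost $2^T\mathrm{OPT}$ with $\beta=\delta\log\log T$, unless $\mathcal{NP}$ has randomized quasi–polynomial algorithms (Theorem 10).
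- The LP relaxation with the $(l,S)$ inequalities can be rounded with a constant factor in cost and $\beta=O(\log\log PT)$ (Theorem 15). Adding the complete convex hull of every single–period submodel does not reduce this order, even for $P\le T$ (Theorem 8).

In the instances behind both lower bounds, every single–period submodel has the form PIC. These instances have production costs that vary by item and period, and numbers with $O(T^2)$ bits.

The analysis of LP bounds for MCL goes back to Manne [1958]. Bitran and Matsuo [1986] gave data–dependent bounds on the cost error and infeasibility of Manne's formulation, and Akartunalı and Miller [2012] compared many later relaxations. For unrestricted instances, the best previous capacity factor that we know is $O(\log T/\log\log T)$. It follows by applying the randomized rounding of Raghavan and Thompson [1987] to a decomposition by items. Our bound is exponentially smaller.

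Constant approximation ratios are known when there is one joint setup per period and there are no item setups (Levi, Lodi, and Sviridenko [2008], Li [2017]). Bosman and Olver [2020] obtained $O(\log\log T)$ cost ratios for joint replenishment and inventory routing. In those models item setups do not compete for capacity.

The closest analogues of our bounds come from scheduling. Chuzhoy and Naor [2006] proved doubly logarithmic hardness for machine minimization and congestion minimization. In cup games, a random perturbation followed by a greedy rule gives doubly logarithmic backlog (Bender, Farach-Colton, and Kuszmaul [2019], following Dietz and Raman [1991]). We borrow this two–stage idea, and our lower bounds start from the filler's strategy of concentrating on unserved cups. The additional difficulty in lot–sizing is that a setup protects an item only until a date that depends on both the item and the setup. Other borrowed techniques are credited where they are used.

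Section 2 collects definitions and known results. Section 3 proves the lower bounds. Section 4 solves a rounding problem for intervals, and Section 5 applies it to MCL. Section 6 lists open questions.

## 2 Preliminary Results

Logarithms have base 2, and we assume $T\ge16$.

**Definition 1** *A* plan *is a point satisfying (2) and (5) in which $y^i_u=1$ whenever $x^i_u>0$. Its* load *in period $u$ is the left side of (3). It is* $\beta$–feasible *if this load is at most $\beta c_u$ for every $u$.*

The feasible solutions of MCL are the 1–feasible plans. We also speak of plans for a single item.

Let $X^{LS}$ be the set of points in the convex hull of all plans that satisfy (3) and (4). Let $X_u$ be the set of plans that satisfy (4) in all periods and (3) in period $u$, and put

$$X^{SP}=\bigcap_{u=1}^T\operatorname{conv}(X_u)\subseteq X^{LS}.$$

The model PI for period $u$ is a relaxation of $X_u$. Thus all its valid inequalities, including the cover and reverse cover inequalities, hold on $X^{SP}$.

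We use three published results.

**Proposition 1** (Barany, Van Roy, and Wolsey [1984]; Grötschel, Lovász, and Schrijver [1988]) *$X^{LS}$ is the LP relaxation of MCL strengthened by the $(l,S)$ inequalities. Given a rational point of $X^{LS}$, the component of each item can be written in polynomial time as a convex combination of plans for that item.*

**Proposition 2** (van Hoesel and Wagelmans [2001]) *Single–item capacitated lot–sizing with nonnegative setup, production, and holding costs has a fully polynomial approximation scheme.*

**Proposition 3** (Zuckerman [2007], derandomizing Feige and Kilian [1998] and Khot [2001]) *Consider the problem of distinguishing $N$–vertex graphs with chromatic number at most $R$ from those with chromatic number at least $N/R$.*

*(a) For every fixed $0<\eta<1/2$, it is $\mathcal{NP}$–hard when $R=N^\eta$.*

*(b) For some $\gamma>0$, it is $\mathcal{NP}$–hard under quasi–polynomial reductions when $R=2^{(\log N)^{1-\gamma}}$.*

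Proposition 3 is usually stated as a hardness gap of $N/R$. It takes the above form because chromatic numbers lie between 1 and $N$.

For a sum $Z$ of independent random variables in $[0,1]$, the Chernoff bounds give $\Pr[Z\le\mu/2]\le e^{-\mu/8}$ if $\mathbb EZ\ge\mu$, and $\Pr[Z\ge2\mu]\le e^{-\mu/3}$ if $\mathbb EZ\le\mu$. The next two lemmas are also standard.

**Lemma 4** *Suppose a family of intervals, with repetitions allowed, covers each element of a finite ordered set at least $k$ times. Then it contains $k$ disjoint covers, which can be found in polynomial time.*

**Proof:** Start with $k$ empty families. Repeatedly take the first element $z$ missed by some family, and give that family an unused interval containing $z$. The elements treated are nondecreasing, so only the newest interval of a family can contain $z$. Hence at most $k-1$ intervals containing $z$ are in use, and the step is possible. □

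**Lemma 5** *Let a set with nonnegative costs be partitioned into groups of at most $K$ elements. Given disjoint subsets of size $b$, where $b$ divides $K$, we can choose one element from each subset in polynomial time, with at most $K/b$ from each group and with cost at most $1/b$ times the total cost of the subsets.*

**Proof:** Giving weight $1/b$ to every element of the subsets is a fractional solution of a transportation problem with integer bounds. □

## 3 Complexity and Single–Period Relaxations

We say that an instance has *identical items* if $c_u=c$, $t^i_u=t$, and $d^i_u=d_u$ for all $i$ and $u$. We first encode a problem on trees in such instances.

A *selection tree* is a rooted tree with a set of *eligible* items at each internal node and one *required* item at each leaf. A *$b$–selection* chooses at most $b$ eligible items at each internal node. It is *complete* if the required item of every leaf is chosen at an ancestor of that leaf.

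**Lemma 6** *From a selection tree on $P$ items we can construct in polynomial time an instance with identical items, in which $T$ is the number of internal nodes plus $P$ times the number of leaves, such that:*

*(a) a complete 1–selection gives a feasible solution of cost at most $T$;*

*(b) a $(b/2)$–feasible plan of cost at most $2^TT$ gives a complete $b$–selection.*

**Proof:** Visit the tree in depth–first preorder, numbering the leaves $j=1,2,\dots$. Create one period for each internal node. At leaf $j$, create a *private* period for each of the $P-1$ items not required there, followed by a *demand* period. In that period every item has demand $B^j$, where $B=4^T$. There is no other demand.

Let $D$ be the total demand of one item. Put $t=2D$, $c=3D$, and $q=h=0$. Set $p^i_u=B^{-j}$ in two cases:

- $u$ is the private period of $i$ at leaf $j$;
- $u$ belongs to a node at which $i$ is eligible, and $j$ is the last leaf below that node.

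All other production costs are 1.

Call $u$ a *source* for $(i,j)$ if it is the private period of $i$ at leaf $j$, or belongs to an ancestor of leaf $j$ at which $i$ is eligible. A source precedes demand period $j$ and has $p^i_u\le B^{-j}$. Every other period up to demand period $j$ has $p^i_u\ge B^{1-j}$.

For (a), set up the chosen items at the nodes, and set up every item in its private periods. Produce each demand at a source with a setup. Each pair $(i,j)$ costs at most 1, and each period has load at most $t+D=c$.

For (b), suppose item $i$ has no setup at a source for $(i,j)$. Then its production up to demand period $j$ costs at least $B>2^TT$, a contradiction. A $(b/2)$–feasible plan has at most $b$ setups per period. Choosing the eligible items that are set up at each node therefore gives a complete $b$–selection. □

Both lower bounds use the following tree. Fix a positive integer $b$ and a finite set $V$. Let $k=4b$, let $n$ be a positive multiple of $k$, and put $n_j=2^{k-j}n$. A *flag of length $j$* is a sequence

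$$\{1,\dots,n_0\}=A_0\supset A_1\supset\dots\supset A_j,\qquad |A_l|=n_l.$$

A flag is *full* if $j=k$. There are at most $2^{2n_0}$ full flags.

The items are the pairs in $V\times A_0$. Each flag of length $j<k$ has a path in the tree. For every $v\in V$, this path contains $2n_j/k$ nodes with eligible set $\{v\}\times A_j$. Each full flag has an *ending*, to be specified. From the last node of a flag's path we hang the paths, or endings, of all flags that extend it by one set.

**Lemma 7** *For every $b$–selection and every $v\in V$, there is a full flag such that no item of $\{v\}\times A_k$ is chosen on the way from the root to its ending.*

**Proof:** On the path of $(A_0,\dots,A_j)$, at most $2bn_j/k=n_j/2$ items of $\{v\}\times A_j$ are chosen. Take $A_{j+1}$ among the remaining elements. □

**Theorem 8 (Single–Period Relaxations)** *There are a constant $\delta>0$ and instances with identical items, $P\le T$, and arbitrarily large $T$, in which every $(\delta\log\log T)$–feasible plan costs more than $2^T$ times the minimum of (1) over $X^{SP}$.*

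**Proof:** Take $|V|=1$ and $n=k$. Let the ending of a full flag be one leaf that requires an item of $A_k$. The instance of Lemma 6 has $T\le2^{O(k2^k)}$, so $b=\Omega(\log\log T)$. By Lemmas 6 and 7, every $(b/2)$–feasible plan costs more than $2^TT$. It remains to find a point of $X^{SP}$ of cost at most $T$.

On the path of each flag of length $j$, distribute the items of $A_j$ evenly over the nodes, with $k/2$ at each node. For every item and every $j\in\{0,\dots,k-1\}$, define its $j$th plan as follows. It sets up in its private periods and at all its assigned nodes on paths of flags of length $j$. Every demand of the item then has a source with a setup, and we produce it at such a source. Let $z$ be the point obtained by averaging the $k$ plans of each item. Its cost is at most $T$.

Fix the period $u$ of a node. Give its $k/2$ assigned items distinct plan indices, give the other items arbitrary indices, and add one uniformly random shift modulo $k$ to all indices. The resulting plan has mean $z$. It has at most one setup in period $u$, so it lies in $X_u$. Hence $z\in\operatorname{conv}(X_u)$. In private and demand periods at most one item ever sets up, so the same conclusion holds there. □

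To obtain hardness, we let $V$ be the vertex set of a graph. By Lemma 7, a selection labels each vertex with a flag. We design the endings so that a large clique cannot share one label.

**Proposition 9** *Let $G$ have $N$ vertices, and let $R\ge2$ be a power of two. Put $k=4b$, $L=12k2^k$, and $\omega=bL+1$, and suppose that*

$$N\ge(2R)^{\omega+L+1}. \tag{6}$$

*In time $N^{O(\omega)}$ we can either conclude that $\chi(G)<N/R$, or construct a selection tree such that:*

*(a) if $\chi(G)\le R$, it has a complete 1–selection;*

*(b) if $\chi(G)\ge N/R$, it has no complete $b$–selection.*

**Proof:** Use the tree above with $V=V(G)$ and $n=6k\log R$. There are at most $2^{2n_0}=R^L\le N$ full flags.

For a full flag, let $a=\min A_k$. Its ending has one branch for each clique $C$ of size $\omega$. This branch is a path of $L$ nodes with eligible set $C\times\{a\}$, whose last node has one leaf for each item of $C\times\{a\}$. The tree has size $N^{O(\omega)}$.

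*(a)* A *timetable* is a map $\theta:A_0\to\{0,\dots,k-1\}$. It *fails* on a full flag if, for some $j<k$, more than $2n_j/k$ elements of $A_j$ have value $j$. A uniformly random timetable fails on a given flag with probability at most

$$\sum_{j<k}e^{-n_j/(3k)}\le R^{-4}+R^{-8}+\dots\le R^{-2}.$$

Draw $R$ timetables independently. The probability that there is a full flag on which more than $L$ of them fail is at most

$$R^L\binom{R}{L+1}R^{-2(L+1)}<1.$$

We may therefore fix $R$ timetables of which at most $L$ fail on any one flag.

Color $G$ properly with these timetables. Let vertex $v$ have timetable $\theta$. On the path of a flag of length $j$, choose the items $(v,a')$ with $a'\in A_j$ and $\theta(a')=j$, one per node, taking as many as fit. If $\theta$ does not fail on a full flag, then all of $\{v\}\times A_k$ is chosen on the way to its ending.

The vertices of a clique have distinct colors. Thus at most $L$ items of $C\times\{a\}$ are still unchosen at the branch for $C$, and its $L$ nodes can choose them.

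*(b)* Delete disjoint independent sets of size $2R$ from $G$ for as long as possible. At most $N/(2R)$ sets are deleted. The remaining graph has chromatic number at least $N/(2R)$, so it has at least that many vertices. It has no independent set of size $2R$.

Given a $b$–selection, label each remaining vertex with a flag from Lemma 7. By (6), at least $N/(2R^{L+1})\ge(2R)^\omega$ vertices receive the same flag. The Ramsey number for a clique of size $\omega$ and an independent set of size $2R$ is at most $\binom{\omega+2R-2}{\omega-1}\le(2R)^\omega$. Hence these vertices contain a clique $C$ of size $\omega$.

No item of $C\times\{a\}$ is chosen above the branch for this flag and $C$. The branch itself chooses at most $bL<\omega$ items, so the selection is incomplete.

The same argument shows that $G$ has a clique of size $\omega$ whenever $\chi(G)\ge N/R$. If there is none, we report $\chi(G)<N/R$ instead of constructing the tree. □

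**Theorem 10 (Hardness)** *Consider randomized polynomial algorithms that, on every feasible instance with identical items, return with probability at least $1/2$ a $\beta$–feasible plan of cost at most $2^T\mathrm{OPT}$.*

*(a) Unless $\mathcal{NP}=\mathcal{RP}$, there is no such algorithm for any constant $\beta$.*

*(b) There is a constant $\delta>0$ such that, unless $\mathcal{NP}$ has randomized quasi–polynomial algorithms, there is no such algorithm for $\beta=\delta\log\log T$.*

**Proof:** Combine Proposition 9 with Lemma 6. If $\chi(G)\le R$, then $\mathrm{OPT}\le T$. If $\chi(G)\ge N/R$, no $(b/2)$–feasible plan costs at most $2^TT$. An algorithm with $\beta\le b/2$ therefore distinguishes the two cases, since we can check its output. Rounding $R$ up to a power of two preserves both cases of Proposition 3.

For (a), fix $b\ge2\beta$ and use Proposition 3(a) with $\eta<1/(\omega+L+1)$. Then (6) holds for large $N$, and the reduction is polynomial.

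For (b), use Proposition 3(b) and take the largest $b$ that satisfies (6). Since $\omega+L+1=2^{O(b)}$ and $\log N/\log(2R)=\Omega((\log N)^\gamma)$, we have $b=\Omega(\log\log N)$. Also $\omega\le\log N$, so the instance has size $2^{O(\log^2N)}$. The reduction is thus quasi–polynomial, and $\log\log T=O(\log\log N)=O(b)$. □

## 4 Covering by Intervals

In this section we solve the rounding problem to which MCL will be reduced.

**Definition 2** *An* interval system *consists of* clients *and* lots. *Each client has a set of* targets *in $\{1,\dots,T\}$. Each lot $v$ belongs to one client and has a* span $I(v)$, *which is an interval of periods. It also has a size $\ell(v)\in[0,1]$, a cost $\kappa(v)\ge0$, and a weight $w(v)\in[0,1]$. We require that:*

- *for each target of a client, that client's lots whose spans contain the target have total weight at least 1;*
- *for each period, the lots whose spans start there satisfy $\sum w(v)\ell(v)\le1$.*

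*A* cover *is a set of lots in which each target of each client lies in the span of one of that client's lots.*

We say that a lot contains a period if its span does. Let $W=\sum_vw(v)\kappa(v)$, and let $N$ bound $T$, the number of clients, and the number of lots. We seek a cover of cost $O(W)$ in which the lots starting in any period have total size $O(\log\log N)$.

Put $m=2\lceil\log N\rceil$. Let $r$ be the least positive integer such that

$$2^r\ge128K^7,\qquad\text{where } K=12rm. \tag{7}$$

Then $r=O(\log\log N)$, $r\ge7$, and $K$ is divisible by 8.

**Sampling.** For each lot $v$, make $2K$ independent trials, each of which creates a copy with probability $w(v)$. By the Chernoff and Markov inequalities, the following all hold with probability at least $0.85$:

- each target is contained in at least $K$ copies belonging to its client;
- the copies starting in any period have total size at most $4K$;
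- all copies together cost at most $20KW$.

Assume that they hold, and call the copies lots from now on.

Delete lots for as long as the first property is preserved. Afterwards, *each period lies in at most $2K$ lots of any client*. Otherwise one of those lots would be neither among the $K$ with earliest starts nor among the $K$ with latest ends, and could be deleted.

As in Shmoys and Tardos [1993], sort the lots with a given start by nonincreasing size and cut them into *groups* of $K$, the last possibly smaller. Each size in a group after the first is at most the mean size of the preceding group. A set with at most $b$ lots per group therefore has total size at most $5b$ at each start. It now suffices to choose $O(r)$ lots per group.

**Layers.** Order the lots of each client by increasing start, breaking ties by decreasing end and then arbitrarily. A lot $v'$ *dominates* a lot $v$ of the same client if it precedes $v$ and ends no earlier. This relation is transitive and implies $I(v)\subseteq I(v')$.

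Let $V_0$ be the set of all lots. Put $m_0=K/2$ and $m_1=\dots=m_r=m$. For $j=0,\dots,r$, define

$$L_j=\{v\in V_j: v\text{ has fewer than }m_j\text{ dominators in }V_j\},\qquad V_{j+1}=V_j\setminus L_j.$$

Cut each client's lots in $L_j$, in order, into consecutive *blocks*. Their size is $K/8$ for $j=0$ and $m$ for $j\ge1$. An incomplete remainder is not a block.

**Lemma 11** *(a) Every lot of $V_{j+1}$ has at least $m_j$ dominators in $L_j$.*

*(b) Every target of a client lies in one of its lots in $V_{r+1}$, or in all lots of one of its blocks.*

**Proof:** For (a), let $v\in V_{j+1}$. Among $v$ and its dominators, let $v'$ be the first member of $V_{j+1}$. It has at least $m_j$ dominators in $V_j$. They all lie in $L_j$ and dominate $v$.

For (b), consider only the lots of the given client, and suppose the target $\tau$ lies in no lot of $V_{r+1}$. Then it lies in at least $3K/4$ lots of $L_0$, or in at least $K/(4r)=3m$ lots of some $L_j$ with $j\ge1$. In either case it lies in at least $m_j+2b$ lots of a layer $L_j$ with block size $b$.

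Among the lots of this layer that start by $\tau$, consider the last one that does not contain $\tau$, if there is one. Every earlier lot containing $\tau$ dominates it, so there are fewer than $m_j$ such lots. Hence at least $2b$ consecutive lots of the layer contain $\tau$, and these include a block. □

Blocks can be handled by Lemma 5. To cover the spans in $V_{r+1}$, we *accept* lots in rounds $0,\dots,r$. A lot is *open* if its span is not contained in the union of the spans currently accepted for its client.

**Round 0.** Consider a client's lots in $V_1$ that have no dominator in $V_1$. Their ends increase along the order, so each lot of $L_0$ dominates a consecutive set of them. By Lemmas 11(a) and 4, the client has $K/2$ disjoint subsets of $L_0$, each containing a dominator of each of its lots in $V_1$. In each subset keep only the first lot with any given start. This preserves the property.

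Each client independently picks one of its subsets uniformly at random. Let $F$ be their union. In each group, accept the $r$ members of $F$ with the latest ends, or all members if there are fewer.

A group is *crowded at $\tau$* if more than $r$ of its members lie in $F$ and contain $\tau$. A client is *bad at $\tau$* if one of its lots containing $\tau$ belongs to such a group. Let $G_\tau$ be the graph in which two clients are adjacent if they have lots containing $\tau$ in a common group.

**Lemma 12** *(a) If $v\in V_1$ is open after round 0, its client is bad at every $\tau\in I(v)$.*

*(b) A given client is bad at a given period with probability at most $1/(64K^6)$.*

*(c) With probability at least $1-1/N$, for every $\tau$, each connected component of the bad clients in $G_\tau$ has fewer than $2^r$ members.*

**Proof:** For (a), some dominator of $v$ lies in $F$ and was not accepted. The $r$ lots accepted in its group have the same start and end no earlier. All these $r+1$ lots contain $\tau$.

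For (b), each lot lies in $F$ with probability at most $2/K$, and members of $F$ in one group belong to distinct clients. A group is therefore crowded at $\tau$ with probability at most

$$\binom K{r+1}\left(\frac2K\right)^{r+1}\le\frac{2^{r+1}}{(r+1)!}\le2^{-r}.$$

A client has at most $2K$ lots containing $\tau$, so (7) gives (b).

For (c) we use the counting argument of Beck [1991]. Degrees in $G_\tau$ are less than $D=2K^2$, and a ball of radius 2 has at most $D^2$ vertices. Whether a client is bad at $\tau$ depends only on its own choice and those of its neighbors.

Suppose a bad component has at least $D^2K$ members. Starting at any member, we can greedily find $K$ members at pairwise distance at least 3, each after the first at distance exactly 3 from an earlier one. For a given starting client there are at most $(4D^3)^K$ such sets of clients, by counting rooted trees. The clients of one set are bad independently, each with probability at most $1/(8D^3)$. Summing over starting clients and periods bounds the probability by $N^22^{-K}\le1/N$. Finally, $D^2K<2^r$ by (7). □

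**Rounds $j=1,\dots,r$.** In round $j$, each group $g$ receives $\lceil4|g\cap L_j|/m\rceil$ new places, available for that round only. While some group has a free place and an open lot of $L_j$, do the following.

1. Accept an open lot of $L_j$ with the latest end in that group, and put it in the free place.
2. While the span of a lot accepted in this round is covered by the other accepted lots of its client, release that lot and free its place.

The union of a client's accepted spans never shrinks, and each acceptance enlarges one such union. The process therefore stops after at most $N^2$ acceptances. Also, a lot that is open at some moment was open at all earlier moments.

At the end of round $j$, two properties hold.

(i) Each period lies in at most two of the lots retained for one client in this round. Indeed, among three intervals with a common point, one lies in the union of the others.

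(ii) If $v\in g\cap L_j$ is still open, then every place of $g$ in this round holds a lot whose span contains $I(v)$. Indeed, each of these lots has the same start as $v$ and was preferred to it.

**Lemma 13** *If the event in Lemma 12(c) occurs, no lot of $V_{r+1}$ is open after round $r$.*

**Proof:** Suppose such a lot is open, and fix a period $\tau$ in its span. Its client belongs to a component $C$ of the bad clients in $G_\tau$. For $j=0,\dots,r$, let $C_j$ consist of the clients in $C$ that have a lot of $V_{j+1}$ which contains $\tau$ and is open after round $j$. Then $C_r\ne\emptyset$. We claim that

$$|C_{j-1}|\ge2|C_j|,\qquad j=1,\dots,r.$$

By Lemma 11(a), each client of $C_j$ has at least $m$ lots in $L_j$ that contain $\tau$ and are open after round $j$. The groups containing these lots have at least $4|C_j|$ places in round $j$. By (ii), all these places hold lots containing $\tau$. By (i), those lots belong to at least $2|C_j|$ clients.

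Each of those lots lies in $V_j$ and was open when accepted, hence also after rounds $j-1$ and 0. Its client is bad at $\tau$ by Lemma 12(a), and is equal or adjacent to a client of $C_j$. That client therefore lies in $C_{j-1}$, which proves the claim.

It follows that $|C|\ge2^r$, a contradiction. □

**Proposition 14 (Rounding Interval Systems)** *A randomized polynomial algorithm finds, with probability at least $1/2$, a cover of cost $O(W)$ in which the lots starting in any period have total size $O(\log\log N)$.*

**Proof:** Let $U$ be the set of lots of $V_1$ that are open after round 0. By Lemma 12(a) and (b), its expected cost is at most $20W$. Its cost is thus at most $200W$ with probability at least $0.9$. This event, the sampling event, and the event of Lemma 12(c) hold together with probability greater than $1/2$.

Take the lots retained in rounds $0,\dots,r$. By Lemma 5, add one lot from each block of $L_0$, with at most 8 per group. Also add one lot from each block contained in $U$, with at most $K/m=12r$ per group.

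Every other block has a member that is not open, so any period common to all its lots is already covered. Lemmas 11(b) and 13 now show that we have a cover.

The number of lots taken from one group is at most

$$r+(r+4K/m)+8+12r=O(r).$$

The lots from blocks of $L_0$ cost at most $160W$. All other lots lie in $F\cup U$. The expected cost of $F$ is at most $(2/K)\cdot20KW=40W$, so $F$ costs at most $400W$ except with probability $0.1$. The total probability of failure is at most $0.15+0.1+1/16+0.1<1/2$. □

The conclusion can be checked, so repetition makes the failure probability as small as desired.

## 5 Rounding Algorithms for MCL

We use the following description of a random plan for one item with polynomially many outcomes. In each outcome, match production to demand in first–in, first–out order. Cut the cumulative demand axis wherever the due period changes, or the production period changes in some outcome. This gives an ordered list of *parcels* of positive volume.

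Parcel $j$ has a due period $\tau(j)$ and a random production period $\varphi(j)\le\tau(j)$. Both are nondecreasing in $j$. A unit made in period $u$ and due in period $\tau$ incurs holding cost $H(u,\tau)=h_u+\dots+h_{\tau-1}$.

**Theorem 15 (Rounding the $(l,S)$ Relaxation)** *There is an absolute constant $\alpha$ with the following property. Given a rational point of $X^{LS}$ of cost $z$, a randomized polynomial algorithm finds, with probability at least $1/2$, an $O(\log\log PT)$–feasible plan of cost at most $\alpha z$.*

**Proof:** We reduce the problem to two interval systems. We restrict demands to time windows as in Li [2017], and separate large from small supplies as in Bansal and Pruhs [2014].

Fix an item and omit its index. By Proposition 1, its component $(\bar x,\bar y,\bar s)$ is the mean of an explicitly given random plan.

*Windows.* Let $l(j)$ be the largest period with $\Pr[\varphi(j)\ge l(j)]\ge1/2$. Then $l$ is nondecreasing, $l(j)\le\tau(j)$, and $\Pr[\varphi(j)\le l(j)]>1/2$. Consequently

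$$H(l(j),\tau(j))\le2\,\mathbb EH(\varphi(j),\tau(j)).$$

We will produce each parcel within $[l(j),\tau(j)]$, which at most doubles the holding cost.

Partition the parcels into consecutive classes. Let $\pi_k$ be the due period of the first parcel not yet classified, and let class $k$ contain all remaining parcels with $l(j)\le\pi_k$. With 0 and $T$ as the outer values of $\pi$, every parcel of class $k$ satisfies

$$\pi_{k-1}<l(j)\le\pi_k\le\tau(j)\le\pi_{k+1}. \tag{8}$$

Call such a parcel *late* if $\Pr[\varphi(j)>\pi_k]\ge1/4$, and *early* otherwise. The early parcels of a class precede its late parcels. We call each of these two sets a *chain*. Define a window $J_j$ and an amount $\Delta_j$ as follows.

- For late $j$, let $J_j=(\pi_k,\tau(j)]$, and let $\Delta_j$ be the volume of its chain up to and including $j$.
- For early $j$, let $J_j=[l(j),\pi_k]$, and let $\Delta_j$ be the volume of its chain from $j$ onward.

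The windows of a chain are nested. To serve the chain, it is therefore enough to supply it with at least $\Delta_j$ units in each window $J_j$. By (8), each period lies in the windows of at most one early chain and one late chain.

With probability at least $1/4$, the random plan produces at least $\Delta_j$ in $J_j$. For late $j$, this happens whenever the first parcel of its chain is made after $\pi_k$. For early $j$, it happens whenever $\varphi(j)\ge l(j)$ and the last parcel of its chain is made by $\pi_k$. That event has probability at least $1/2-1/4$.

Ignore periods with $\bar x_u=0$. For the others, round $\bar x_u/\bar y_u$ up to a power of two $\lambda_u$, allowing negative exponents. Since $\mathbb E\min(x_u,\Delta_j)\le\bar y_u\min(\lambda_u,\Delta_j)$, we obtain

$$\sum_{u\in J_j}\bar y_u\min(\lambda_u,\Delta_j)\ge\Delta_j/4. \tag{9}$$

*Lots.* A lot starting in $u$ will represent one setup and up to $24\lambda_u$ units for its chain. Give it cost $q_u+24p_u\lambda_u$ and size $(t_u+24\lambda_u)/(432c_u)$. By (4), $\lambda_u\le2(c_u-t_u)$, so its size is at most 1. If several lots are chosen in one period, their amounts add.

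Consider a late chain. Among parcels with the same window, keep only the largest requirement $\Delta_j$. Call $j$ *coarse* if

$$\sum_{u\in J_j:\ 24\lambda_u\ge\Delta_j}\bar y_u\ge1/8.$$

Create one client whose targets are the due periods of the coarse parcels. For each period $u$ in the chain's windows, give this client a lot of weight $\min(1,8\bar y_u)$. Its span runs from $u$ to the last target $\tau(j)\ge u$ with $\Delta_j\le24\lambda_u$; omit the lot if there is no such target.

The amounts $\Delta_j$ increase along the chain. Hence this lot contains a target $\tau(j)$ exactly when $u\in J_j$ and $24\lambda_u\ge\Delta_j$. Each target thus has weight at least 1, and any cover meets the coarse requirements.

For every other parcel, (9) gives

$$\sum_{u\in J_j:\ 24\lambda_u<\Delta_j}\bar y_u\lambda_u\ge\Delta_j/8. \tag{10}$$

For each value $\lambda$, list the chain's periods with $\lambda_u=\lambda$ in increasing order. Cut their weights $\bar y_u$ into consecutive portions of total weight 1, splitting a weight when necessary and discarding an incomplete last portion. Each portion becomes a client with the single target $T$. It has a lot with span $[u,T]$ for each period $u$ in the portion, with the corresponding weight.

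The window $J_j$ contains an initial part of this list, so at least $\sum_{u\in J_j:\lambda_u=\lambda}\bar y_u-1$ portions lie entirely in it. The powers of two below $\Delta_j/24$ sum to less than $\Delta_j/12$. By (10), any cover therefore supplies at least

$$24\left(\Delta_j/8-\Delta_j/12\right)=\Delta_j$$

units in $J_j$.

*Rounding.* Combine the clients of all late chains of all items. For each item, the lots starting in $u$ have total weight at most $9\bar y_u$, and $\bar y_u\lambda_u\le2\bar x_u$. By (3), we have an interval system with $W\le432z$ and $N=O(PT)$.

Reversing time gives the same construction for the early chains. Apply Proposition 14 to both systems, with repetition, and produce only the amounts needed. Setup and production costs are $O(z)$, holding costs are at most $2z$, and the load in period $u$ is $O(\log\log PT)\,c_u$. □

It remains to reduce the cost factor to $1+\varepsilon$ and to remove the dependence on $P$. Call a plan for one item *admissible* if it satisfies (4). The next lemma combines the basic solution argument of Manne [1958] with approximate separation as in Karmarkar and Karp [1982].

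**Lemma 16** *For a feasible instance and $0<\varepsilon\le1$, we can find a distribution on admissible plans for each item, in time polynomial in the input size and $1/\varepsilon$, such that:*

- *the total expected cost is at most $(1+2\varepsilon)\mathrm{OPT}$;*
- *the total expected load in period $u$ is at most $2c_u$;*
- *at most $T$ items use more than one plan, and these use at most $2T$ plans altogether.*

**Proof:** Consider the LP that mixes admissible plans for each item, with load limits $(1+\varepsilon)c_u$. Its dual maximizes $\sum_i\sigma_i-(1+\varepsilon)\sum_uc_u\mu_u$ subject to $\mu\ge0$ and

$$\sigma_i\le\operatorname{cost}(a)+\sum_u\mu_u\operatorname{load}_u(a)$$

for every admissible plan $a$ of item $i$.

Proposition 2 minimizes the right side within a factor $1+\varepsilon$. If it finds no violated constraint, comparison with the plans of an optimal solution shows that the dual objective is at most $(1+\varepsilon)\mathrm{OPT}$.

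Now require the dual objective to be at least $\zeta$, where $\zeta>(1+\varepsilon)\mathrm{OPT}$. The ellipsoid method finds a violated constraint at every step, and proves infeasibility using polynomially many plans. The primal LP restricted to these plans has value less than $\zeta$. Binary search on $\zeta$ gives the cost bound.

Finally, take a basic optimal solution of the restricted LP. It has at most $P+T$ positive variables, with at least one for each item. □

**Theorem 17 (Nearly Optimal Cost)** *Given a feasible instance of MCL with nonnegative data and $0<\varepsilon\le1/4$, a randomized algorithm finds, with probability at least $1/2$, a plan of cost at most $(1+\varepsilon)\mathrm{OPT}$ that is*

$$O\!\left(\varepsilon^{-1}\log\log T+\varepsilon^{-3}\right)\text{–feasible.}$$

*Its running time is polynomial in the input size and $1/\varepsilon$.*

**Proof:** It suffices to obtain cost $(1+O(\varepsilon))\mathrm{OPT}$ when $1/\varepsilon$ is an integer. Take the distributions of Lemma 16, and let $z$ be their total expected cost. Items with one plan use that plan. For the other items we serve most demand by random sampling, and repair the rest by Theorem 15.

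*Segments.* The remaining items have $O(T^2)$ parcels altogether. A plan *splits* a set of consecutive parcels if $\varphi$ is not constant on it. From left to right, partition each item's parcels into maximal *segments* that are split with probability at most $\varepsilon$.

For a segment $S$ other than the item's last, let $E_S$ be the event that $S$ together with the next parcel is split. By maximality, $\Pr[E_S]>\varepsilon$. For the last segment, let $E_S$ be the sure event. The *repair distribution* of $S$ draws a plan conditional on $E_S$ and retains only the production and setups needed for $S$.

A *batch* of a plan consists of the parcels made in one period, together with that setup. If a batch meets $S$ and $E_S$ occurs, then its first or last parcel lies in $S$. A batch therefore meets at most two segments whose events occur. Summed over all segments, the repair distributions thus have expected cost at most $2z/\varepsilon$ and expected load at most $4c_u/\varepsilon$ in period $u$.

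*First attempt.* Draw $k=\varepsilon^{-3}$ independent plans for each remaining item. Call a segment *good* if at most $2\varepsilon k$ of them split it. By Chebyshev's inequality, a segment is not good with probability at most $1/(\varepsilon k)=\varepsilon^2$.

Each sampled batch contains a consecutive set of good segments, and each good segment is contained in at least $(1-2\varepsilon)k$ batches. Lemma 4 gives $(1-2\varepsilon)k$ disjoint families of batches, each of which has a batch containing any given good segment. Choose one family uniformly at random, independently for each item, and assign each good segment to one of its batches.

The expected cost and load of an item's family are at most $1/(1-2\varepsilon)$ times those of its original distribution. In period $u$, all families together thus have expected load at most $4c_u$. The family of one item always has load at most $kc_u$.

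Cancel all these batches in period $u$ if their total load exceeds $(k+4\varepsilon^{-2})c_u$. Conditional on all choices for one item, a given batch of that item is cancelled with probability at most $\varepsilon^2$, by Markov's inequality applied to the other items. Each segment is therefore left unserved with probability at most $2\varepsilon^2$.

*Repair.* Treat each unserved segment as a new item, with the costs and setup times of its original item. The means of the repair distributions form a point of $X^{LS}$ for this new instance, with capacities $4c_u/\varepsilon$. Its cost $z'$ satisfies

$$\mathbb Ez'\le2\varepsilon^2\cdot\frac{2z}{\varepsilon}=4\varepsilon z.$$

There are $O(T^2)$ new items. Theorem 15 serves them at cost at most $\alpha z'$, with load $O(\varepsilon^{-1}\log\log T)\,c_u$. Merging these plans into those of the original items gives the stated load bound.

Let $Y$ be the cost of the fixed plans and the chosen families, plus $\alpha z'$. Then $\mathbb EY\le(1+O(\varepsilon))z$. By Markov's inequality, $Y\le(1+\varepsilon)\mathbb EY$ with probability at least $\varepsilon/2$. Repeat the first attempt $O(1/\varepsilon)$ times, keep the outcome with least $Y$, and repair it, repeating the algorithm of Theorem 15 a constant number of times. This succeeds with probability at least $1/2$. □

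**Corollary 18** *Suppose that $\mathcal{NP}$ does not have randomized quasi–polynomial algorithms. For every fixed cost ratio greater than 1, the best capacity factor attainable for MCL in randomized polynomial time is $\Theta(\log\log T)$. The same holds for instances with identical items.*

**Proof:** Combine Theorems 10 and 17. □

## 6 Conclusions and Future Directions

Under the complexity assumption of Corollary 18, the approximability of MCL changes sharply at a capacity factor of order $\log\log T$. A sufficiently large multiple of $\log\log T$ permits any fixed cost ratio above 1. A sufficiently small multiple does not permit even the ratio $2^T$. Theorem 8 shows, without any complexity assumption, that complete descriptions of PI or PIC would not improve this worst–case order.

These results are compatible with the computational success of single–period cuts reported by Miller et al. [2000b]. Our hard instances have rapidly growing demands and production costs that reward early production. It would be useful to know the right capacity factor when all data are polynomially bounded integers, or when demands are also constant over time.

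We have not tried to optimize the constants, which are large. It also remains open whether the algorithm can be made deterministic, and whether Theorem 10(b) holds under the weaker assumption of Theorem 10(a).

## References

K. Akartunalı and A.J. Miller. A computational analysis of lower bounds for big bucket production planning problems. *Computational Optimization and Applications*, 53:729–753, 2012.

N. Bansal and K. Pruhs. The geometry of scheduling. *SIAM Journal on Computing*, 43:1684–1698, 2014.

I. Barany, T. Van Roy, and L.A. Wolsey. Uncapacitated lot–sizing: the convex hull of solutions. *Mathematical Programming Study*, 22:32–43, 1984.

J. Beck. An algorithmic approach to the Lovász local lemma. I. *Random Structures and Algorithms*, 2:343–365, 1991.

M.A. Bender, M. Farach-Colton, and W. Kuszmaul. Achieving optimal backlog in multi–processor cup games. In *Proceedings of STOC*, 2019.

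G.R. Bitran and H. Matsuo. The multi–item capacitated lot size problem: error bounds of Manne's formulations. *Management Science*, 32:350–359, 1986.

T. Bosman and N. Olver. Improved approximation algorithms for inventory problems. In *Proceedings of IPCO*, 2020.

J. Chuzhoy and J. Naor. New hardness results for congestion minimization and machine scheduling. *Journal of the ACM*, 53:707–721, 2006.

P.F. Dietz and R. Raman. Persistence, amortization and randomization. In *Proceedings of SODA*, 1991.

U. Feige and J. Kilian. Zero knowledge and the chromatic number. *Journal of Computer and System Sciences*, 57:187–199, 1998.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin, 1988.

N. Karmarkar and R.M. Karp. An efficient approximation scheme for the one–dimensional bin–packing problem. In *Proceedings of FOCS*, 1982.

S. Khot. Improved inapproximability results for MaxClique, chromatic number and approximate graph coloring. In *Proceedings of FOCS*, 2001.

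R. Levi, A. Lodi, and M. Sviridenko. Approximation algorithms for the capacitated multi–item lot–sizing problem via flow–cover inequalities. *Mathematics of Operations Research*, 33:461–474, 2008.

S. Li. Constant approximation algorithm for non–uniform capacitated multi–item lot–sizing via strong covering inequalities. In *Proceedings of SODA*, 2017.

J. Maes, J.O. McClain, and L.N. Van Wassenhove. Multilevel capacitated lotsizing complexity and LP–based heuristics. *European Journal of Operational Research*, 53:131–148, 1991.

A.S. Manne. Programming of economic lot sizes. *Management Science*, 4:115–135, 1958.

A.J. Miller, G.L. Nemhauser, and M.W.P. Savelsbergh. On the polyhedral structure of a multi–item production planning model with setup times. CORE DP 2000/52, Université Catholique de Louvain, 2000a.

A.J. Miller, G.L. Nemhauser, and M.W.P. Savelsbergh. Solving multi–item capacitated lot–sizing problems with setup times by branch–and–cut. CORE DP 2000/39, Université Catholique de Louvain, 2000b.

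A.J. Miller, G.L. Nemhauser, and M.W.P. Savelsbergh. A multi–item production planning model with setup times: algorithms, reformulations, and polyhedral characterizations for a special case. CORE DP 2001/6, Université Catholique de Louvain, 2001.

P. Raghavan and C.D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7:365–374, 1987.

D.B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, 62:461–474, 1993.

C.P.M. van Hoesel and A.P.M. Wagelmans. Fully polynomial approximation schemes for single–item capacitated economic lot–sizing problems. *Mathematics of Operations Research*, 26:339–357, 2001.

D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 3:103–128, 2007.
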